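# On the Limits of Incentivized Exploration with Undominated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chakarov, Cohen and Srebro (2026) study incentivized exploration with agents who know only a collection of priors, may hold private information, and play any undominated action. We analyze their model with stochastic rewards. Without private information, the optimal regret of every finite instance is $\rho T+O(T^{2/3})$, where $\rho$ is the value of an explicit one-round problem. The formula allows correlated priors, exact ties and approximately undominated play. With private information we find a sharp threshold. For $k\ge3$ arms of high or low quality, regret is logarithmic for every finite collection of full-support priors if the second and third strongest private signals are together weaker than one reward sample. Otherwise regret can be linear, and there are instances in which no message of any policy rules out any action.

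## 1 Introduction

A recommendation platform learns about an option only when a user chooses it. Users care about their own rewards, so the platform must persuade them to explore. Since Kremer et al. (2014), this has been modeled as a bandit problem in which a principal sends messages to a sequence of myopic agents. The standard theory assumes that agents share one prior, know nothing that the principal does not, and follow any recommendation that is a best response.

Chakarov, Cohen and Srebro (2026), henceforth CCS, drop all three assumptions. Their *Pareto-optimal* (PO) agents avoid an action only when another is at least as good under every prior and every PO behavior of earlier agents, and sometimes better. Working with deterministic rewards, CCS give instances in which sublinear regret is possible and instances in which it is not. They leave open the case of stochastic rewards, a fuller analysis of approximately PO agents, and the question of which information structures permit exploration.

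The main difficulty is that a PO agent does not know how the principal's data were collected. Earlier agents had freedom of choice, and a message must be persuasive however they used it. We show that without private information the principal can remove this ambiguity, which reduces the dynamic problem to a static one. With private information the ambiguity persists, and beyond an exact threshold it can make any amount of data unpersuasive.

### 1.1 Our Contributions

- **The optimal regret rate of every finite full-information instance.** Theorem 1 gives the rate $\rho$ for PO and $\varepsilon$-approximately PO agents, with no independence or genericity assumption. Regret is either linear or $O(\sqrt{T\log T})$, and finitely many linear programs decide which.
- **Consequences for the classical model.** With one prior, PO agents allow the same rate as obedient agents (Corollary 1). For generic collections of product priors, sublinear regret reduces to a pairwise test (Corollary 2).
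- **A sharp threshold for external information.** For arms with two quality levels and symmetric private signals about each arm, Theorem 2 identifies exactly which signal structures permit exploration for all finite collections of full-support priors. The answer depends neither on the strongest signal nor on how often signals are informative.

| Result | Setting | Optimal PO regret |
|---|---|---|
| Theorem 1 | Full information, any finite instance | $\rho T+O(T^{2/3})$ |
| Theorem 2(1) | Private signals, $\ell_2+\ell_3<s$ or $k=2$ | $O(\log T)$ |
| Theorem 2(2) | Private signals, $\ell_2+\ell_3\ge s$ | $\Theta(T)$ for some collections |

*Table 1. Here $s$ is the strength of one reward sample and $\ell_1\ge\ell_2\ge\cdots$ are the strengths of the private signals, measured as log-likelihood ratios.*

### 1.2 Related Work

The behavioral model is due to CCS. So is the idea of breaking a tie by appealing to what an earlier agent might have done (their Section 5.2), which our Lemma 3 develops.

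For one prior and obedient agents, Mansour et al. (2022) identify the explorable actions and the optimal long-run reward. With stochastic rewards they compete with policies that have a fixed incentive margin. Sellke and Slivkins (2021) characterize explorability for one product prior by pairwise non-dominance. Ramalingam et al. (2026) allow unknown, conflicting priors, and show that obedience is an approximate equilibrium when arrival times are uncertain. Bahar et al. (2016) let agents observe their neighbors, and Immorlica et al. (2019) give them private types. In all these works, an agent assumes that his predecessors obeyed.

Our static problem is a form of Bayesian persuasion (Kamenica and Gentzkow, 2011) with incomplete preferences in the sense of Bewley (2002). Its linear program generalizes that of Yang and Zhang (2024), who index messages by sets of approximate best responses. Deliberately ambiguous messages appear in Beauchêne et al. (2019).

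Our policy builds on hidden exploration (Mansour et al., 2020) and on unbiased subhistories (Immorlica et al., 2020). It balances the priors by approachability (Blackwell, 1956; Aumann and Maschler, 1995), with sampled feedback as in Cesa-Bianchi et al. (2005). The obstruction in Theorem 2 is a version of the selection problem in statistics (Cornfield et al., 1959; Manski, 1990).

## 2 Hidden Exploration and Self-selection

In hidden exploration, the principal recommends an arm whenever her data favor it, and occasionally when they do not. The agent cannot tell the two cases apart, and on balance prefers to comply. This argument needs the agent to know how likely the favorable data were in each state. A PO agent may not know this.

**Example 1.** There are three Bernoulli arms. The collection contains all product priors whose marginals are $\mathrm{Beta}(i,j)$ with $i,j\in\{1,2,3\}$. With probability $10^{-6}$, an agent privately sees one independent reward of each arm. Otherwise he sees nothing.

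Suppose the principal truthfully reports 1000 failures of arm 1 and 1000 successes of arm 2. The agent may consider the following explanation. Earlier agents chose arm 3 unless they had privately seen arm 1 succeed and arm 2 fail. Then the 2000 reported plays imply 2000 unreported observations of that kind, and the total evidence favors arm 1.

The report is very unlikely under this explanation, but dominance is evaluated conditionally on the report. Appendix B.3 shows that no policy escapes the problem: in Example 1, every behavior of the agents is PO.

## 3 Model

**Instances.** There are $k$ arms and a finite set $\Omega\subset(0,1)^k$ of states. In state $\mu$, each play of arm $a$ yields an independent $\mathrm{Bern}(\mu_a)$ reward. Let $\Delta_a(\mu)=\max_b\mu_b-\mu_a$. Everyone knows a finite collection $\Theta$ of priors on $\Omega$, and each state has positive mass under some prior. We write $\langle\theta,h\rangle=\sum_\mu\theta(\mu)h(\mu)$.

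**Information Settings.** Agent $t$ privately observes a signal $f_t$ from a finite set. Given $\mu$, signals are drawn independently with probabilities $q(f\mid\mu)>0$. Following CCS, *full information* means that the signal is constant.

**Policies.** The principal commits to a randomized policy with finite message sets. In round $t$ she sends a message $\sigma_t$, which may depend on her coins and on all past messages, actions and rewards. Agent $t$ knows the policy and $t$, and plays $a_t=\beta_t(\sigma_t,f_t)$. We call $\beta=(\beta_t)$ a *profile*.

**Weights.** For an event $B$ that the principal observes, its *weight* under $\beta$ is the function $w_{B,\beta}(\mu)=\mathbb P_{\mu,\beta}[B]$. A weight is either identically zero or everywhere positive. In the second case, $B$ is *possible* under $\beta$. We write $w_{\sigma,\beta}$ for the weight of $\{\sigma_t=\sigma\}$.

**Definition 1 (CCS).** Fix $\varepsilon\ge0$. In round $t$, arm $b$ *dominates* arm $a$ at $(\sigma,f)$ if
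$$\big\langle\theta,\;q(f\mid\cdot)\,w_{\sigma,\beta}\,(\mu_b-\mu_a-\varepsilon)\big\rangle\ge0$$
for all $\theta\in\Theta$ and all PO behaviors $\beta_1,\dots,\beta_{t-1}$, with strict inequality for some choice. The behavior $\beta_t$ is *PO* if it always selects an undominated arm.

This is the conditional expectation in Definitions 3 and 4 of CCS, multiplied by the probability of the conditioning event. An event is *attainable* if it is possible under some PO profile. The optimal regret is
$$\mathrm{Reg}^*_T=\inf_{\text{policies}}\ \max_{\beta\text{ PO}}\ \max_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\Delta_{a_t}(\mu).$$
Constants in asymptotic notation depend on the instance.

**Two Basic Facts.** First, dominance is a strict partial order. Hence PO behaviors exist, and the PO profiles form a product set over rounds. Second, suppose the principal runs subroutines on disjoint rounds, each using only its own coins and observations. Then each subroutine has the same PO behaviors as when run alone, and weights of events from different subroutines multiply.

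To *announce* an event is to tell the current agent only whether it occurred.

## 4 Patterns and Traps

This section defines the static problem for the full information setting.

**Reachable Arms.** For $E\subseteq[k]$, let $W_E$ be the set of strictly positive functions on $\Omega$ that depend only on $\mu_E=(\mu_a)_{a\in E}$. For a nonempty set $S$ of positive functions, let $D(S)$ be the set of pairs $(b,a)$ such that
$$\langle\theta,w(\mu_b-\mu_a-\varepsilon)\rangle\ge0\tag{1}$$
for all $\theta\in\Theta$ and $w\in S$, with strict inequality for some choice. For a set $D$ of pairs, let $U(D)$ be the set of arms $a$ for which $D$ contains no pair $(b,a)$. Abbreviate $U(D(S))$ to $U(S)$.

Set $A_0=\emptyset$ and $A_{j+1}=A_j\cup U(W_{A_j})$. The limit $A$ is the set of *reachable* arms.

**Definition 2 (Patterns).** A *pattern* is a subset of $D(\{v\})$ for some $v\in W_A$, called its *witness*. Let $\mathcal D$ be the set of patterns. Let $C(D)$ be the cone of functions $w\ge0$ that satisfy (1) for all $\theta\in\Theta$ and $(b,a)\in D$. For $E\subseteq A$, let
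$$\mathcal D_E=\{D\in\mathcal D:\ C(D)\cap W_E\ne\emptyset\}.$$

Thus $\mathcal D_E$ lists the dominance claims that samples from $E$ can support. These samples need only support the weak inequalities. The witness supplies strictness.

**Definition 3 (Traps).** A set $E\subseteq A$ is a *trap* if $E\cap U(D)\ne\emptyset$ for every $D\in\mathcal D_E$.

The set $A$ is always a trap (Lemma 1). For a trap $E$ and $\lambda\in\operatorname{conv}\Theta$, define
$$V(E,\lambda)=\min_{(w_D)}\ \sum_{D\in\mathcal D_E}\ \max_{a\in E\cap U(D)}\langle\lambda,w_D\Delta_a\rangle.\tag{2}$$
The minimum is over functions $w_D\in C(D)$ that depend only on $\mu_E$ and sum to $1$. This is a linear program, and it is feasible because the empty pattern imposes no constraint. Finally, let
$$\rho=\max_{E\text{ a trap}}\ \max_{\lambda\in\operatorname{conv}\Theta}V(E,\lambda).$$

**Example 2.** Take one prior, with $\mu_1=1/2$ and $\mu_2=1/2\pm g$ equally likely. If $\varepsilon=0$, constant weights support both patterns $\{(1,2)\}$ and $\{(2,1)\}$. The only trap is $\{1,2\}$, and $\rho=0$. For every $\varepsilon>0$, the set $\{1\}$ is a trap and $\rho=g/2$.

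## 5 Full Information Setting

Complete proofs for this section are in Appendix A.

**Theorem 1.** *For every full-information instance and every $\varepsilon\ge0$,*
$$\rho T\le\mathrm{Reg}^*_T\le\rho T+O(T^{2/3}).$$
*If $\rho=0$, then $\mathrm{Reg}^*_T=O(\sqrt{T\log T})$.*

*Proof sketch.* For the lower bound, the agents stay in a trap and choose its worst undominated arm. Every round then costs at least (2).

For the upper bound, the messages are patterns. In a small random set of *audit* rounds, the principal draws the message without looking at rewards. She learns only from audits. The actions taken in audits are independent of the state, so each message supports its pattern under every PO profile. Audits reveal when agents leave the current set $E$. They also give unbiased estimates of the loss under each prior, which the principal uses to update $\lambda$. A rarely used second mode, which sends messages according to the witnesses, breaks ties. ∎

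Zero loss under the uniform mixture of $\Theta$ means zero loss in every state. To decide whether $\rho=0$, it therefore suffices to solve (2) at this mixture for each trap.

**Remark 1.** The proof applies unchanged to rewards with finitely many values, each having positive probability in every state. One lets $W_E$ consist of functions of the reward laws of $E$. This covers any finite deterministic instance perturbed by arbitrarily small noise.

### 5.1 Bayesian Instances

CCS show that, with full information, obedient agents are at least as good for the principal as PO agents. For one prior and stochastic rewards, the converse holds up to $O(T^{2/3})$.

**Corollary 1.** *Let $\Theta=\{\theta\}$ and $\varepsilon=0$. Let $I$ be the smallest set of arms that contains every maximizer of $\langle\theta,w\mu_a\rangle$ for every $w\in W_I$. Then*
$$\rho=\mathbb E\Big[\max_a\mu_a\Big]-\mathbb E\Big[\max_a\mathbb E[\mu_a\mid\mu_I]\Big],$$
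*and every Bayesian incentive-compatible recommendation policy has regret at least $\rho T$.*

### 5.2 Non-Bayesian Instances with Independent Arms

**Corollary 2.** *Let $\varepsilon=0$ and let every prior be a product. Assume that every state has a unique best arm, and that $\mathbb E_\theta[\mu_b]\neq\min\operatorname{supp}_\theta(\mu_a)$ for all $\theta$ and $a\ne b$. Sublinear regret is achievable if and only if every arm $b$ that is best in some state satisfies*
$$\mathbb P_\theta\big[\mu_a<\mathbb E_\theta[\mu_b]\big]>0\qquad\text{for all }a\ne b\text{ and }\theta\in\Theta.$$

In words, an arm that can be best under *some* prior must satisfy the condition of Sellke and Slivkins (2021) under *every* prior.

## 6 External Information Setting

Complete proofs for this section are in Appendix B. We take $\varepsilon=0$ unless stated otherwise.

**Two-level Arms.** The state is $z\in\{0,1\}^k$, and $\mu_a=p_{z_a}$, where $0<p_0<p_1$ and $p_0+p_1\le1$. The largest absolute log-likelihood ratio of one reward is then
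$$s=\log(p_1/p_0).$$

**Signals.** A signal $f=(f^1,\dots,f^k)$ has conditionally independent components, and the law $q_a$ of $f^a$ depends only on $z_a$. We assume that $\log\big(q_a(f^a\mid1)/q_a(f^a\mid0)\big)$ has maximum $\ell_a$ and minimum $-\ell_a$. Order the arms so that $\ell_1\ge\dots\ge\ell_k$.

Let $\Theta_K$ be the collection of product priors in which each $z_a$ has log-odds $K$ or $-K$.

**Theorem 2.**

1. *Suppose $k=2$, or $k\ge3$ and $\ell_2+\ell_3<s$. Then $\mathrm{Reg}^*_T=O(\log T)$ for every finite collection of full-support priors, correlated or not.*
2. *Suppose $k\ge3$ and $\ell_2+\ell_3\ge s$, and let $\Theta=\Theta_K$ with $K>\ell_1$. Against every policy, some PO profile never plays arm 1 or arm 2. Hence $\mathrm{Reg}^*_T=\Omega(T)$. If moreover $\ell_{k-1}+\ell_k\ge s$, then every profile is PO against every policy.*

*Proof sketch.* A reward from $a$ or $b$ moves the difference of their log-odds by at most $s$. The decision to play that arm may conceal a signal that moves it back by $\ell_a+\ell_b$. For this explanation to work, the other agents need a third arm to play. If every pair among three arms has total strength at least $s$, each arm serves this purpose for the other two. Induction on time then gives (2).

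Below the threshold, enough successes of an arm $d\ne1$ outweigh self-selection and eliminate every arm except $d$ and $1$. When only these two remain, every play is informative about their comparison, so the principal can force $d$. Forced plays give unbiased samples, which she uses to move agents to a new arm. A separate step forces arm 1. ∎

For equal strengths we obtain the complete picture. As private signals become stronger, they can first destroy exploration and then restore it.

**Corollary 3.** *Let $k\ge3$, $\Theta=\Theta_K$ and $\ell_a=\ell$ for all $a$. Regret is linear if $s/2\le\ell<K$, and is $O(\log T)$ otherwise.*

**Remark 2.** The collapse does not depend on comparing arms only in pairs, or on having several priors. Let $k\ge3$ and $\ell_a=\ell$ for all $a$.

- (a) If $\ell\ge s$ and $\Theta=\Theta_K$ with $K\ge\ell+2$, then after any attainable message and any signal, each arm is the unique best response to some Bayesian belief over priors and PO profiles.
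- (b) If $\ell\ge s/2$, the only prior is uniform, and $\varepsilon>(p_1-p_0)\ell/2$, then every profile is PO.

## 7 Discussion and Future Work

Without private information, uncertainty about earlier agents can be removed by randomized audits, and a static problem determines the regret rate. Private information defeats audits, because even the response to a random message depends on the state. The principal's evidence must then outweigh self-selection one sample at a time. Theorem 2 also points to a modeling issue: above the threshold, positive results need agents who know something about how others choose.

Theorem 1 needs noisy rewards, so the exactly deterministic model remains open. We do not claim that its lower-order terms are tight. It also remains open to extend Theorem 2 to asymmetric signals and to more than two quality levels.

## Appendix A. Proofs from Section 5

### A.1 Three Lemmas

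**Lemma 1.**

- *(a) If $\emptyset\ne S\subseteq W_E$, then $D(W_E)\subseteq D(S)$. Equality holds for some finite $S$.*
- *(b) Let $E\subseteq A$, let the pattern $D$ have witness $v$, and let $w\in C(D)\cap W_E$. Then $U(\{v,w\})\subseteq A\cap U(D)$. In particular, $A$ is a trap.*
- *(c) For an attainable message $\sigma$ of any policy, let $S_\sigma$ be its finite set of nonzero weights under PO profiles. Then $S_\sigma\subseteq W_A$, the dominance relation at $\sigma$ is $D(S_\sigma)$, and all undominated arms lie in $A$.*

*Proof.* (a) The cone $W_E$ is open in its linear span. A linear functional that is nonnegative on it is therefore either identically zero or positive throughout. This gives the inclusion. For equality, put into $S$ one violator of (1) for each pair that has one, together with the constant $1$.

(b) We have $D\subseteq D(\{v,w\})$, so $U(\{v,w\})\subseteq U(D)$. By (a), $U(\{v,w\})\subseteq U(W_A)\subseteq A$. This set is nonempty because $D(\{v,w\})$ is a strict partial order.

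(c) Use induction on the round. If earlier agents play only in $A$, every weight depends only on $\mu_A$. Definition 1 gives the relation $D(S_\sigma)$, and (a) gives $U(S_\sigma)\subseteq A$. ∎

Ties can be destroyed by any estimation error, so we need to implement weights exactly.

**Lemma 2.** *There is a constant $C_0$ with the following property. Let $0<\eta\le1/2$, and let $w_1,\dots,w_m\in W_E$ sum to $1$ with each $w_i\ge2\eta$. From $n\ge C_0\log(1/\eta)$ independent samples of each arm in $E$, one can compute a probability vector $(\pi_i)$ such that $\pi_i\ge\eta$ always and $\mathbb E_\mu[\pi_i]=w_i(\mu)$ for all $\mu$.*

*Proof.* Let $Z$ be the finite set of values of $\mu_E$, and let $\hat z\in Z$ be nearest to the empirical means. Put $M(z,z')=\mathbb P_z[\hat z=z']$. By Hoeffding's inequality, $\|M-\mathrm{Id}\|_{\infty\to\infty}\le\eta/2$ for suitable $C_0$. Hence $\|M^{-1}-\mathrm{Id}\|_{\infty\to\infty}\le\eta$.

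Set $\pi_i=(M^{-1}w_i)(\hat z)$. Then $\pi_i\ge w_i(\hat z)-\eta\ge\eta$. The entries sum to $1$ because $M^{-1}\mathbf 1=\mathbf 1$, and their means are $MM^{-1}w_i=w_i$. ∎

**Lemma 3.** *For every $v\in W_A$, some finite policy has an attainable event whose weight under each profile is a nonnegative multiple of $v$.*

*Proof.* Call an event *blind* if the principal observes it and, for each fixed profile, it is determined by her coins alone. Call arm $a$ *obtainable* if some finite policy has an attainable blind event on which a designated round is a play of $a$. Given that event, the reward in that round is $\mathrm{Bern}(\mu_a)$.

*Step 1: implementing one weight.* Suppose all arms of $E$ are obtainable, and let $w\in W_E$. Choose $\kappa,\eta>0$ so that Lemma 2 applies to $(\kappa w,1-\kappa w)$. For each arm in $E$, run $n$ copies of its policy, and let $G$ be the intersection of all their blind events. On $G$, compute $\pi_1$ from the designated rewards. Draw $\xi$ uniformly from $[0,1]$, and set
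$$B=G\cap\{\xi\le\pi_1\},\qquad B_0=G\cap\{\xi\le\eta\}\subseteq B.$$
The weight of $B$ is $\mathbb P_\beta[G]\,\kappa w$, and $B_0$ is blind and attainable. It therefore suffices to show that every arm of $A$ is obtainable.

*Step 2: arms in $U(\{w\})$.* Announce $B$ to one more agent. When $B$ occurs, his undominated set is $U(\{w\})$. For each $a$ in this set, the event $B_0\cap\{\text{he plays }a\}$ is blind and attainable, so $a$ is obtainable. If $|U(\{w\})|\ge2$, this event is also *optional*, meaning that it is impossible under some other PO profile.

*Step 3: arms in $U(W_E)$.* We show that all of $U(W_E)$ is obtainable. Induction along $A_0,A_1,\dots$ then completes the proof.

First suppose that $|U(\{w\})|\ge2$ for some $w\in W_E$. Take $S=\{w^1,\dots,w^m\}$ with $D(S)=D(W_E)$. Run separate subroutines that produce optional events $O^1,\dots,O^m$ as in Step 2, and events $B_0^i\subseteq B^i$ for $w^i$ as in Step 1. Draw $J$ uniformly from $[m]$ and announce $O^J\cap B^J$, without revealing $J$.

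Each weight of this event is a nonnegative combination of the $w^i$. Each $w^i$ occurs alone, up to a positive factor, under some PO profile. The dominance relation is thus $D(S)$. For every $a\in U(W_E)$, the event
$$\{J=1\}\cap O^1\cap B_0^1\cap\{\text{the agent plays }a\}$$
is blind and attainable.

Now suppose that every $U(\{w\})$ is a singleton. Let $X_a$ be the set of $w\in W_E$ with $\langle\theta,w(\mu_a-\mu_b-\varepsilon)\rangle\ge0$ for all $\theta$ and $b\ne a$. If $U(\{w\})=\{a\}$, then $a$ dominates every other arm, so $w\in X_a$. Conversely, $w\in X_a$ implies $a\in U(\{w\})$. The relatively closed sets $X_a$ therefore partition the connected set $W_E$, and one of them is all of $W_E$. For that arm, $U(W_E)=\{a\}$, and Step 2 applies. ∎

### A.2 Proof of Theorem 1

**Lower Bound.** Fix a policy, a trap $E$ and a mixture $\lambda$. We construct, round by round, a PO profile that plays only in $E$.

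Given the earlier rounds, the weights $w_\sigma$ of round $t$ depend only on $\mu_E$ and sum to $1$. Suppose $w_\sigma\ne0$, and let $D_\sigma=D(S_\sigma)$. This is a pattern, with witness $\sum_{w\in S_\sigma}w$. Also $w_\sigma\in C(D_\sigma)\cap W_E$, so $D_\sigma\in\mathcal D_E$.

Let $\beta_t(\sigma)$ maximize $\langle\lambda,w_\sigma\Delta_a\rangle$ over the nonempty set $E\cap U(D_\sigma)$. At other messages, choose any undominated arm. With $w_D=\sum_{\sigma:D_\sigma=D}w_\sigma$, the loss of round $t$ under $\lambda$ is
$$\sum_\sigma\max_{a\in E\cap U(D_\sigma)}\langle\lambda,w_\sigma\Delta_a\rangle\ \ge\ \sum_{D}\max_{a\in E\cap U(D)}\langle\lambda,w_D\Delta_a\rangle\ \ge\ V(E,\lambda).$$
Some prior in the mixture therefore has regret at least $T\,V(E,\lambda)$.

**The Policy.** For each $D\in\mathcal D$, fix a witness $v_D$ and run the subroutine of Lemma 3 to obtain an event $B_D$. This takes $O(1)$ rounds.

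With probability $1/T$, the principal spends all remaining rounds in *witness mode*. In each round she draws $D$ uniformly from $\mathcal D$, and sends $D$ if $B_D$ occurred and a dummy message otherwise. This mode contributes at most $1$ to the regret.

Otherwise she enters *main mode*, which ignores the initial rounds. For each $E\subseteq A$, fix functions $u^E_D\in C(D)\cap W_E$, for $D\in\mathcal D_E$, that sum to $1$. Such functions exist: take small elements for the nonempty patterns and give the remainder to the empty pattern. Let $c_0>0$ be the smallest value of any of them. For a parameter $\delta\in(0,1)$, set $\eta=c_0\delta/2$ and $n=\lceil C_0\log(1/\eta)\rceil$.

The principal maintains a distribution $\lambda_t$ over $\Theta$, which we identify with the corresponding mixture. Round $t$ proceeds as follows.

1. Let $E_t$ be the set of arms of $A$ played at least $n$ times in earlier audits.
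2. If $E_t$ is a trap, let $w^t=(1-\delta)w^*+\delta u^{E_t}$, where $w^*$ solves (2) for $(E_t,\lambda_t)$. Otherwise let $w^t=u^{E_t}$.
3. Apply Lemma 2 to $w^t$ and the first $n$ audited rewards of each arm in $E_t$. This gives $(\pi_D)$.
4. Assign to each $D\in\mathcal D_{E_t}$ its own subinterval of $[0,1]$ of length $\eta$, depending only on $E_t$. Divide the rest of $[0,1]$ into pieces of lengths $\pi_D-\eta$. Draw a uniform $\xi_t$ and send the pattern on which it falls. The round is an *audit* if $\xi_t$ falls in one of the first intervals.
5. In an audit with message $D$, set $\hat x_t(\theta)=\eta^{-1}\langle\theta,w^t_D\Delta_{a_t}\rangle$. Otherwise set $\hat x_t=0$. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t+\alpha\hat x_t$ onto the simplex, where $\alpha=\sqrt{\eta/T}$.

**Incentives.** Fix a profile $\beta$. Let the log $L_t$ record the times, messages and actions of audits before round $t$, but not their rewards. The log determines $E_t$, $\lambda_t$ and $w^t$. By induction, it is a function of $\beta$ and the coins $\xi_\tau$, $\tau<t$.

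We may draw in advance, for each arm, the sequence of rewards that its audited plays return. The log is independent of these sequences and of $\mu$. Lemma 2 therefore gives, in main mode,
$$\mathbb P[\sigma_t=D\mid L_t,\mu]=w^t_D(\mu),\tag{3}$$
where $w^t_D=0$ for $D\notin\mathcal D_{E_t}$. The total weight of message $D$ is thus
$$(1-1/T)\,\mathbb E[w^t_D]+c_D(\beta)\,v_D,$$
where $c_D(\beta)\ge0$, with strict inequality for some PO profile.

Both terms lie in $C(D)$. When $c_D(\beta)>0$, each pair in $D$ satisfies (1) strictly under some prior. Every pair in $D$ is therefore a dominance at message $D$. By Lemma 1(c), every PO profile has $\beta_t(D)\in A\cap U(D)$.

**Regret.** Fix a PO profile and condition on main mode. Call round $t$ *open* if $\beta_t(D)\notin E_t$ for some $D\in\mathcal D_{E_t}$. This is determined by $L_t$. If $E_t$ is not a trap, the round is open.

With probability at least $\eta$, an open round gives an audited sample of an arm that has fewer than $n$ of them. That can happen at most $kn$ times. The expected number of open rounds is therefore at most $kn/\eta$.

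By (3), the expected loss under $\theta$, given $L_t$, is
$$x_t(\theta)=\sum_D\langle\theta,w^t_D\Delta_{\beta_t(D)}\rangle\in[0,1].$$
In a round that is not open, $\lambda_t\cdot x_t\le V(E_t,\lambda_t)+\delta\le\rho+\delta$. Moreover, $\mathbb E[\hat x_t\mid L_t]=x_t$ and $\mathbb E\|\hat x_t\|_2^2\le|\Theta|/\eta$. Projected gradient ascent on the simplex (Zinkevich, 2003) guarantees, for every $\theta$,
$$\sum_t\hat x_t(\theta)\le\sum_t\lambda_t\cdot\hat x_t+\frac1\alpha+\frac\alpha2\sum_t\|\hat x_t\|_2^2.$$
Taking expectations, the total regret is at most
$$O(1)+(\rho+\delta)T+kn/\eta+O\big(\sqrt{T/\eta}\big).$$
The choice $\delta=T^{-1/3}$ gives the first claim.

If $\rho=0$, keep $\lambda_t$ uniform instead of updating it. Then $x_t(\theta)\le|\Theta|\delta$ in every round that is not open. The regret is $O(\delta T+\delta^{-1}\log(1/\delta))$, and we take $\delta=\sqrt{(\log T)/T}$. ∎

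### A.3 Proof of Corollary 1

Write $L(E)=\mathbb E[\max_a\mu_a]-\mathbb E[\max_a\mathbb E[\mu_a\mid\mu_E]]$. Here $U(\{w\})$ is the set of best responses to $w$, so $I\subseteq A$. By induction on the round, an incentive-compatible policy recommends only arms of $I$, and its weights depend only on $\mu_I$. Its regret is at least $L(I)T$.

The set $I$ is a trap. Indeed, let $D\in\mathcal D_I$ and $w\in C(D)\cap W_I$. If $a$ is a best response to $w$ and $(b,a)\in D$, then $b$ is also a best response. Since $D$ is acyclic, some best response lies in $U(D)$, and it belongs to $I$. Thus $\rho\ge V(I,\theta)\ge L(I)$.

Now let $E$ be any trap, and let $b$ be a best response to some $w\in W_E$. Then $b\in A$. No $v\in W_A$ can satisfy $\langle\theta,v(\mu_b-\mu_a)\rangle>0$ for all $a\in E$. Otherwise the pattern $\{(b,a):a\in E\}$ would belong to $\mathcal D_E$ and exclude all of $E$.

By the minimax theorem, some convex combination $m$ of $(\mu_a)_{a\in E}$ satisfies $\mu_b\le m$ on $\Omega$. Since $\langle\theta,w(\mu_b-m)\rangle\ge0$ and $w>0$, we get $\mu_b=m$.

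Let $\bar E$ be the set of arms whose means, as functions on $\Omega$, are convex combinations of those in $E$. Then $W_{\bar E}=W_E$, and $\bar E$ contains all best responses to such weights. Hence $I\subseteq\bar E$, so $\mu_I$ is a function of $\mu_E$ and $L(E)\le L(I)$.

Finally, let $Z$ be the set of values of $\mu_E$, and put $w_z=(1-\delta)\mathbf 1\{\mu_E=z\}+\delta/|Z|$ for $z\in Z$. Grouping these by their patterns $D(\{w_z\})$ gives a feasible solution of (2), with cost $\sum_z\min_a\langle\theta,w_z\Delta_a\rangle$. Letting $\delta\to0$ gives $V(E,\theta)\le L(E)\le L(I)$. ∎

### A.4 Proof of Corollary 2

Let $A^*$ be the set of arms that are best in some state.

Suppose the condition holds, and let $E$ be a trap. As $n$ grows, the weight $\prod_{a\in E}(1-\mu_a)^n$ concentrates each $\mu_a$, $a\in E$, at its minimum under every prior. It leaves the other marginals unchanged. Any $b\in A^*\setminus E$ would then dominate all of $E$. Hence $A^*\subseteq E$.

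For $b\in A^*$, the function $w_b=\mathbf 1\{b\text{ is best}\}$ therefore depends only on $\mu_E$. By the condition and independence, it has positive mass under every prior. Adding a small constant to $w_b$ shows that $D_b=\{(b,a):a\ne b\}$ belongs to $\mathcal D_E$. Assigning $w_b$ to $D_b$ solves (2) at cost zero. Thus $\rho=0$.

Conversely, suppose $\mathbb E_\theta[\mu_b]<\min\operatorname{supp}_\theta(\mu_a)$ for some $b\in A^*$, $a\ne b$ and $\theta$. Let $E=A\setminus\{b\}$. Take any $D\in\mathcal D_E$, with $v,w$ as in Lemma 1(b). Since $w$ does not depend on $\mu_b$, we have $\langle\theta,w(\mu_b-\mu_a)\rangle<0$.

Some element of $U(\{v,w\})$ equals or dominates $a$, and this element cannot be $b$. It lies in $E\cap U(D)$, so $E$ is a trap. Since $E$ omits $b$, its value under the uniform mixture is positive. ∎

## Appendix B. Proofs from Section 6

### B.1 Proof of Theorem 2(1)

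Let $e_a$ be the state in which only arm $a$ is high. Let $z^{dc}$ be $z$ with coordinates $d$ and $c$ exchanged. Define
$$\Lambda=\max_{\theta,f,z,z'}\frac{\theta(z')q(f\mid z')}{\theta(z)q(f\mid z)},\qquad r_{dc}(H)=\min\frac{w_{H,\beta}(z)}{w_{H,\beta}(z^{dc})}.$$
The minimum is over states with $z_d=1$, $z_c=0$, and PO profiles under which the event $H$ is possible. It is positive because there are finitely many profiles. Claims about unattainable events are understood to be vacuous.

An event *forces* $a$ if every PO agent who is told that it occurred plays $a$. This does not depend on when or how often the event is announced. We use two criteria.

- **(C1)** If $r_{dc}(H)>\Lambda$, then $d$ dominates $c$ for an agent who is told that $H$ occurred. To see this, pair $z$ with $z^{dc}$ in Definition 1.
- **(C2)** Suppose that, under every PO profile, $H$ has probability at least $1/2$ at $e_a$, and less than $1/(2^{k+1}\Lambda)$ at each $z\ne0$ with $z_a=0$. Then $H$ forces $a$, because the term at $e_a$ exceeds all negative terms together.

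**Votes.** To compare two arms, convert a play of either one, with reward $y$, into a vote. The vote goes to the played arm with probability $\frac12\big(1+y-\frac{p_0+p_1}2\big)$, and to the other arm otherwise. Let $\gamma=(p_1-p_0)/4$. In every state, each arm gets the vote with probability in $[\frac12-\gamma,\frac12+\gamma]$. If exactly one of the two is high, it gets the vote with probability $\frac12+\gamma$, whichever arm was played.

An event $H$ *controls* a set $E$ if, for each $c\in E$, some event $H_c\supseteq H$ forces $c$.

**Lemma 4.** *Let $H$ control $E$, where $E\cup\{1\}\ne[k]$. The policy can be finitely extended to produce events $H^d\subseteq H$, for $d\notin E\cup\{1\}$, such that $H^d$ controls $E\cup\{d\}$ and arm $d$ is played on $H^d$. Under any PO profile for which $H$ is possible, either some $H^d$ is possible, or $1\notin E$ and arm 1 is played with positive probability.*

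*Proof.* We choose large integers $M$, $n$ and $N$, in that order.

*Step 1: leaving $E$.* For each $c\in E$, announce $H_c$ to $M$ agents. Let $G$ be the event that $H$ occurs and all their rewards are zero. Its weight is $w_{H,\beta}\prod_{c\in E}(1-\mu_c)^M$. For large $M$, we have $r_{dc}(G)>\Lambda$ whenever $d\notin E$ and $c\in E$. By (C1), agents who are told that $G$ occurred play outside $E$.

*Step 2: reducing to two arms.* Announce $G$ to $kn$ agents, and choose a uniformly random set $J$ of $n$ of them. For $d\notin E\cup\{1\}$, let $G^d$ be the event that $G$ occurs and every agent in $J$ plays $d$ and receives reward $1$. Let $F_t$ be the set of signals on which agent $t$ plays $d$ when told that $G$ occurred. The weight of $G^d$ is
$$w_{G,\beta}(z)\;\mu_d^{\,n}\;\mathbb E_J\prod_{t\in J}q(F_t\mid z).$$
For $c\notin\{1,d\}$, exchanging $d$ and $c$ changes each signal probability by a factor of at most $e^{\ell_2+\ell_3}$. Hence
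$$r_{dc}(G^d)\ge r_{dc}(G)\,e^{n(s-\ell_2-\ell_3)}>\Lambda$$
for large $n$. Agents who are told that $G^d$ occurred therefore play in $\{1,d\}$. When $k=2$ this is automatic.

*Step 3: forcing $d$.* Announce $G^d$ to $N$ agents, and convert their plays into votes between $1$ and $d$. Let $H^d$ be the event that $G^d$ occurs and all votes go to $d$. Then
$$r_{d1}(H^d)\ge r_{d1}(G^d)\left(\frac{1/2+\gamma}{1/2-\gamma}\right)^N>\Lambda$$
for large $N$.

For $c\notin\{1,d\}$, the votes do not decrease $r_{dc}$. Indeed, let $z_d=1$ and $z_c=0$. If $z_1=0$, a vote for $d$ has its largest possible probability at $z$. If $z_1=1$, it has its smallest possible probability at $z^{dc}$. By (C1), $H^d$ forces $d$.

Finally, suppose $H$ is possible under a PO profile. Then so is $G$. Fix any signal $f$. At least $n$ agents in Step 2 respond to $G$ and $f$ with the same arm, which lies outside $E$. Either this is arm 1, or it is an arm $d$ for which $G^d$, and hence $H^d$, is possible. ∎

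**Forcing Arm 1.** Apply Lemma 4 to the sure event with $E=\emptyset$, and then recursively to every event produced, until $E=\{2,\dots,k\}$. This defines a finite policy $\Gamma$. Under each PO profile, with positive probability, $\Gamma$ plays arm 1 or plays all the other arms. By finiteness there is $p>0$ such that, for every $d\ge2$, every state and every PO profile, $\Gamma$ contains a play in $\{1,d\}$ with probability at least $p$.

For each $d\ge2$, run $N'$ independent copies of $\Gamma$ and convert the first $m$ plays in $\{1,d\}$ into votes. Let $B$ be the event that, for every $d$, all $m$ votes are collected and arm 1 wins a strict majority.

If $z_1=0$ and some $z_d=1$, Hoeffding's inequality gives $\mathbb P_z[B]\le e^{-2\gamma^2m}$. At $e_1$, the probability is at least $1/2$ once $m$ and then $N'$ are large. By (C2), $B$ forces arm 1. It is also possible under every PO profile.

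**Reaching All Arms.** Announce $B$ once, and apply Lemma 4 recursively from $B$ with $E=\{1\}$. The second alternative of the lemma can no longer occur. We obtain a finite policy that plays every arm with positive probability under every PO profile. The next lemma completes the proof. It makes no assumption on the signal strengths.

**Lemma 5.** *If such a finite policy exists, then $\mathrm{Reg}^*_T=O(\log T)$.*

*Proof.* The probability that the policy plays a given arm is bounded below, uniformly over states and PO profiles. Run $O(\log T)$ independent copies, and classify each arm from its first $\Theta(\log T)$ rewards. With suitable constants, all these rewards are available and all classifications are correct with probability at least $1-1/T$.

In every later round, send the first arm classified as high, or arm 1 if there is none. For large $T$, (C2) shows that each message forces the arm it names. These rounds contribute at most $1$ to the regret. ∎

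### B.2 Proofs of Theorem 2(2) and Corollary 3

The following lemma turns the explanation in Example 1 into an argument against every policy.

**Lemma 6.** *Fix a policy, a round $t$, a set $P$ of arms and a signal $x$. For each $\tau<t$ and each message $\sigma'$, let $N_\tau(\sigma')$ be a set of arms not contained in $P$. Let $\mathcal B$ be the set of profiles with $\beta_\tau(\sigma',f)\in N_\tau(\sigma')$ for all $\tau,\sigma',f$. Suppose message $\sigma$ in round $t$ is possible under some profile in $\mathcal B$. Then there are $\beta\in\mathcal B$ and $n\ge0$ such that $w_{\sigma,\beta}$ is a nonempty sum of positive multiples of functions*
$$q(x\mid\mu)^n\prod_{\tau<t}\mu_{a_\tau}^{y_\tau}(1-\mu_{a_\tau})^{1-y_\tau},\tag{4}$$
*in each of which exactly $n$ of the arms $a_\tau$ belong to $P$.*

*Proof.* Describe the policy by its probabilities of sending each message given past messages, actions and rewards. These depend neither on the state nor on the profile.

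Call a transcript $(\sigma_\tau,a_\tau,y_\tau)_{\tau<t}$ *valid* if $a_\tau\in N_\tau(\sigma_\tau)$ for all $\tau$, and the policy sends each of its messages, followed by $\sigma$, with positive probability. A valid transcript exists. Choose one, $(\sigma^*_\tau,a^*_\tau,y^*_\tau)$, for which $J=\{\tau:a^*_\tau\in P\}$ has minimum size, and let $n=|J|$.

For each $\tau$ and $\sigma'$, choose a default arm in $N_\tau(\sigma')\setminus P$. For $\tau\notin J$, let the default at $\sigma^*_\tau$ be $a^*_\tau$. Under $\beta$, all agents play their defaults, with one exception: agent $\tau\in J$ plays $a^*_\tau$ at $(\sigma^*_\tau,x)$.

The chosen transcript is possible under $\beta$. Any transcript leading to $\sigma$ under $\beta$ is valid, and its plays in $P$ occur within $J$. By minimality, they occur in every round of $J$. Each round in $J$ thus contributes a factor $q(x\mid\mu)$. In the other rounds the action is determined by the message. Summing over transcripts gives (4). ∎

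**Proof of Theorem 2(2).** Let $K'=K-\ell_1>0$. After conditioning on any signal $f$, the two possible log-odds of each arm under $\Theta_K$ enclose the interval $[-K',K']$. Taking products of mixtures of the marginals gives the following fact.

$(*)$ Every prior in $\Theta_{K'}$ is a nonnegative combination of the measures $\theta\cdot q(f\mid\cdot)$, $\theta\in\Theta_K$.

We define sets $N_t(\sigma)$ recursively. Given those of earlier rounds, let $\mathcal B$ be as in Lemma 6. Call $\sigma$ *live* if it is possible under some profile in $\mathcal B$. If $\sigma$ is not live, set $N_t(\sigma)=[k]$. If it is live, write $b\succeq a$ when
$$\langle\theta',w_{\sigma,\beta}(\mu_b-\mu_a)\rangle\ge0\qquad\text{for all }\theta'\in\Theta_{K'},\ \beta\in\mathcal B.$$
This relation is transitive. It is antisymmetric because $\Theta_{K'}$ spans $\mathbb R^{\{0,1\}^k}$ and some $w_{\sigma,\beta}$ is positive. Let $N_t(\sigma)$ be its set of maximal elements.

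We prove two claims by induction on $t$, for all live $\sigma$:

- (i) every arm in $N_t(\sigma)$ is undominated at $(\sigma,f)$ for every $f$;
- (ii) distinct arms $a,b\in\{1,2,3\}$ are incomparable under $\succeq$, and $N_t(\sigma)\not\subseteq\{a,b\}$.

By (i) for earlier rounds, any profile in $\mathcal B$ can be made PO by changing it only at messages that are not live. Such changes affect no weights. By $(*)$, if $b$ dominates $a$ at $(\sigma,f)$, then $b\succeq a$. This proves (i).

For (ii), the induction hypothesis lets us apply Lemma 6 with $P=\{a,b\}$. Take a signal $x$ with log-likelihood ratio $\ell_a$ on $a$ and $-\ell_b$ on $b$. Take $\theta'$ with log-odds $K'$ on $a$ and $-K'$ on $b$. Multiplying $\theta'$ by any term (4) gives, up to scale, a product measure. In it, the log-odds of $a$ exceed those of $b$ by at least
$$2K'+n(\ell_a+\ell_b)-ns>0.$$
Summing over terms gives $\langle\theta',w_{\sigma,\beta}(\mu_b-\mu_a)\rangle<0$, so $b\not\succeq a$. This holds for all ordered pairs in $\{1,2,3\}$. If $c$ is the third arm, a maximal element above $c$ is neither $a$ nor $b$. This proves (ii).

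Let agents choose from $N_t(\sigma)\setminus\{1,2\}$ at live messages, and any undominated arm elsewhere. This profile is PO and generates only live messages. Its regret under any $\theta\in\Theta_K$ is at least $\theta(e_1)(p_1-p_0)T$.

If $\ell_{k-1}+\ell_k\ge s$, the proof of (ii) applies to all pairs of arms. Then $N_t(\sigma)=[k]$ always, and $\mathcal B$ contains every profile. By (i), no arm is dominated at a live message. Other messages have zero weight under every profile, so no arm is dominated there either. ∎

**Proof of Corollary 3.** By Theorem 2, only the case $\ell\ge\max\{K,s/2\}$ remains. Send a constant message. Consider an agent whose signal is most favorable to $a$ and least favorable to every other arm. Under every prior, his log-odds are nonnegative for $a$ and nonpositive for the others. Under some prior, the comparison is strict. He must therefore play $a$. Every arm is played with positive probability, and Lemma 5 applies. ∎

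### B.3 Derivations for Example 1 and Remark 2

**Example 1.** Definition 1 and Lemma 6 apply with integrals over $(0,1)^3$ in place of sums. Assume inductively that all earlier behaviors are PO. Fix an attainable message, a signal $f$ and arms $a\ne b$.

Some prior in the collection, updated on $f$, gives $\mu_a\sim\mathrm{Beta}(3,2)$ and $\mu_b\sim\mathrm{Beta}(2,3)$. Apply Lemma 6 with all $N_\tau=[3]$ and $P=\{a,b\}$, and with a signal $x$ that shows a success of $a$ and a failure of $b$. For each term (4), the posterior mean of $a$ is at least $(3+n)/(5+2n)>1/2$, and that of $b$ is at most $(2+n)/(5+2n)<1/2$. So $b$ does not dominate $a$, and the induction continues.

**Remark 2(a).** Every profile is PO by Theorem 2. Fix $a$, and take the prior and the signal $x$ that most favor $a$ and least favor all other arms. For $c\ne a$, apply Lemma 6 with $P=[k]\setminus\{c\}$. Including the agent's own signal, each term (4) gives $a$ log-odds at least $K-\ell+n(\ell-s)\ge2$. It gives each arm outside $\{a,c\}$ log-odds at most $-2$.

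Mix the profiles for two values of $c$ so that they are equally likely after conditioning. Then $a$ is high with probability at least $0.88$, and each other arm is high with probability at most $0.56$.

**Remark 2(b).** Use the induction from Example 1, with $P=\{a,b\}$ and $x$ as in the proof of Theorem 2(2). Including the agent's own signal, each term (4) leaves the log-odds of $b$ at most $2\ell$ above those of $a$. The logistic function is $\frac14$-Lipschitz. The posterior advantage of $b$ is therefore at most $(p_1-p_0)\ell/2<\varepsilon$, so $b$ does not dominate $a$. ∎
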